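# A step-length rule for nonsecant $\mathcal{L}QN$ methods on nonconvex analytic and generic smooth functions

Claude

*Autonomous unpublished manuscript*

**Summary.** The nonsecant $\mathcal{L}QN$ methods of Di Fiore, Fanelli, Lepore and Zellini apply the $BFGS$ formula to the least squares fit of the Hessian approximation in a fixed matrix algebra. Their convergence theory rests on a discrete convexity inequality. We remove this hypothesis for two large classes of functions by a suitable choice among the step lengths allowed by the Wolfe conditions. The search direction and the update are unchanged. For every real analytic function with a bounded initial level set, the smallest of the first $k$ gradients decays like a power of $k$. For almost every polynomial perturbation, of degree at most $2n+1$, of a $C^\infty$ function of $n$ variables, the whole sequence of iterates converges to a stationary point, again provided that the level set is bounded. Some rule of this kind is necessary: with unrestricted Wolfe steps and a small Armijo constant, the method can approach a cycle on a coercive quartic polynomial.

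*Mathematics Subject Classification:* 65K10, 90C26, 90C53

## 1 Introduction

This paper studies quasi-Newton methods of low complexity for the minimization of a nonconvex function $f:\mathbb R^n\to\mathbb R$.

The $\mathcal LQN$ methods were introduced in [8]. They replace the Hessian approximation $B_k$ by its best fit $\mathcal L_{B_k}$, in the Frobenius norm, from an algebra $\mathcal L$ diagonalized by a fast transform. An iteration then takes $O(n\log n)$ flops and $O(n)$ memory. Let $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Extending an argument of Powell [14], the authors of [8] proved that $\liminf\|g_k\|=0$ for the nonsecant ($\mathcal{NS}$) version, provided that

$$\|y_k\|^2\le M\,y_k^Ts_k\qquad\text{for all }k.\tag{1.1}$$

This *discrete convexity* holds for smooth convex functions. However, the main application of the methods is the training of Multi-Layer Perceptrons ($MLP$) [2], where nothing guarantees (1.1). The problem of weakening the assumptions on $f$ is raised in [8, Sect. 1]. Later, Cipolla, Di Fiore and Zellini [3, Remark 4] observed that convexity would be superfluous if a line search could enforce (1.1).

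No line search can do so for all points and descent directions. Take $f(u,v)=u^4+v^2+uv+v$ and move from $(-t,0)$ in the direction $(1,0)$. Every step that decreases $f$ has $\|y\|^2/y^Ts\ge 1/(12t^2)$.

For $BFGS$ itself, failure on nonconvex functions is shown in [4], [5], [7], [13]. Convergence has been recovered by altering $y_k$ [10] or by skipping updates [11], and modified Wolfe searches have also been proposed [18]. With exact line searches there are positive results for $n=2$ [15] and for iterates that are assumed to converge [16]. We know of no convergence theorem for the $\mathcal LQN$ iteration with a fixed algebra that dispenses with (1.1).

We first show that the exponent 2 in (1.1) can be replaced by *any* finite $p\ge2$, if the level set is bounded and $\nabla f$ is Lipschitz on it (Sect. 3). A second condition is then required: when $\mathcal L_{B_k}$ grossly underestimates the curvature along a step, that step must not nearly annihilate a component of the transformed gradient. Unlike (1.1), these two conditions can be enforced by a line search on analytic functions and on generic smooth functions, with no knowledge of any constant of $f$ (Sect. 4).

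With this line search, and for a bounded initial level set, the $\mathcal{NS}$ $\mathcal LQN$ method has the following properties (Sect. 5).

1. If $f$ is real analytic, then $\min_{j<k}\|g_j\|=O(k^{-\alpha})$ for some $\alpha>0$ depending on the problem, and $f(x_k)$ tends to a critical value at the same rate. This covers $MLP$ training with analytic activations and weight decay.
2. If $f$ is a generic $C^\infty$ function, in the sense of Theorem 5.4, then the whole sequence $\{x_k\}$ converges to a stationary point.

No update is skipped or damped, and no bound is imposed on the eigenvalues of $\mathcal L_{B_k}$. In particular, the angle condition used in [1] to prove convergence of the iterates is not assumed.

In Sect. 6 we show that neither of the two conditions can be deleted from the theorem of Sect. 3. The cost of the line search is discussed in Sect. 7. The secant version of $\mathcal LQN$ is not covered by our results.

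## 2 The $\mathcal{NS}$ $\mathcal LQN$ iterative scheme

In this section we recall the method and write its update in terms of eigenvalues.

Let $U$ be a unitary matrix with columns $u_j$, and let $\mathcal L=\{U\,\mathrm{diag}(z)\,U^*:z\in\mathbb C^n\}$. As in [8], we assume throughout that $\mathcal L$ is spanned by real matrices. Circulant, $(-1)$-circulant, Hartley-type and diagonal matrices are examples. The best fit to $B$ is $\mathcal L_B=\sum_j(u_j^*Bu_j)u_ju_j^*$. If $B$ is real symmetric positive definite (*pd*), then so is $\mathcal L_B$, and $\operatorname{tr}\mathcal L_B=\operatorname{tr}B$, $\det\mathcal L_B\ge\det B$ [8, Propositions 4.1 and 5.2].

Given $x_0$ and a *pd* matrix $B_0$, the method is

$$\left\{\begin{array}{l}
\tilde B_k=\mathcal L_{B_k},\qquad d_k=-\tilde B_k^{-1}g_k,\\[2pt]
x_{k+1}=x_k+\lambda_kd_k,\qquad\lambda_k\in\Lambda_k,\\[2pt]
B_{k+1}=\tilde B_k+\dfrac{y_ky_k^T}{y_k^Ts_k}-\dfrac{\tilde B_ks_ks_k^T\tilde B_k}{s_k^T\tilde B_ks_k}.
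\end{array}\right.\tag{2.1}$$

Here $\Lambda_k$ is the set of positive step lengths satisfying the Wolfe conditions, called $AG$ conditions in [8]:

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2\,g_k^Ts_k,\qquad0<c_1<c_2<1.$$

We always assume that $f\in C^1(\mathbb R^n)$, that $\mathcal I_0=\{x:f(x)\le f(x_0)\}$ is bounded, with diameter $D$, and that $\nabla f$ has a Lipschitz constant $L$ on $\mathcal I_0$. We also assume $g_k\ne0$ for all $k$, since otherwise a stationary point has been found. The letters $c,C$ denote positive constants independent of $k$.

Set

$$W_k=-g_k^Td_k,\qquad\Delta_k=-g_k^Ts_k=\lambda_kW_k,\qquad\rho_k=y_k^Ts_k.$$

The Wolfe conditions give

$$\sum_k\Delta_k<\infty,\qquad\rho_k\ge(1-c_2)\Delta_k,\qquad\|s_k\|\le D.\tag{2.2}$$

We have $\tilde B_ks_k=-\lambda_kg_k$ and $s_k^T\tilde B_ks_k=\lambda_k^2W_k$. The trace and determinant formulas for the $BFGS$ update [8, Sect. 3] therefore yield

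$$\operatorname{tr}\tilde B_{k+1}=\operatorname{tr}\tilde B_k+\frac{\|y_k\|^2}{\rho_k}-\frac{\|g_k\|^2}{W_k},\tag{2.3}$$

$$\frac{\det\tilde B_{k+1}}{\det\tilde B_k}\ge\frac{\rho_k}{s_k^T\tilde B_ks_k}\ge\frac{1-c_2}{\lambda_k}.\tag{2.4}$$

**Proposition 2.1.** *There is an orthogonal decomposition $\mathbb R^n=\bigoplus_iV_i$, with projectors $\pi_i$ and dimensions $n_i\in\{1,2\}$, depending only on $\mathcal L$, such that $\tilde B_k=\sum_iz_{k,i}\pi_i$ and*

$$z_{k+1,i}=z_{k,i}\Big(1-\frac{q_{k,i}}{n_i}\Big)+\frac{\|\pi_iy_k\|^2}{n_i\rho_k},\qquad q_{k,i}=\frac{\|\pi_ig_k\|^2}{z_{k,i}W_k}.\tag{2.5}$$

*Moreover $\sum_iq_{k,i}=1$ and*

$$\Delta_k=\sum_i\|\pi_ig_k\|\,\|\pi_is_k\|.\tag{2.6}$$

*Proof.* Complex conjugation maps $\mathcal L$ onto itself, so it permutes the minimal idempotents $u_ju_j^*$. Let the $\pi_i$ be the sums over its orbits. They are real orthogonal projectors of rank one or two. If $B$ is real symmetric, then $u_j^*Bu_j$ is constant on each orbit, whence $\mathcal L_B=\sum_in_i^{-1}\operatorname{tr}(\pi_iB)\pi_i$. Applying this to $B_{k+1}$ gives (2.5). The other statements follow from $\pi_id_k=-\pi_ig_k/z_{k,i}$. □

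## 3 Global convergence under discrete convexity of order $p$

In this section (1.1) is replaced by the following two conditions, where $p\ge2$ and $M\ge2$ are arbitrary constants:

$$\|y_k\|^p\le M\,y_k^Ts_k;\tag{3.1}$$

$$y_k^Ts_k\le M\,s_k^T\tilde B_ks_k\qquad\text{or}\qquad\|\pi_ig_{k+1}\|\ge\frac{\|\pi_ig_k\|}{M}\ \text{ for all }i.\tag{3.2}$$

**Theorem 3.1.** *Under the assumptions of Sect. 2, let the steps of (2.1) satisfy (3.1) and (3.2) for all $k$. Then, for every $\alpha$ with $0<\alpha<1/(2p-2)$,*

$$\min_{j<k}\|g_j\|=O(k^{-\alpha}).$$

For $p>2$ there is no a priori bound on the growth of the trace, so the proof in [8], [14] does not apply. We compare the two quantities

$$A_k=\operatorname{tr}B_0+\sum_{j<k}\frac{\|y_j\|^2}{\rho_j},\qquad S_k=A_k+\sum_{j<k}\frac1{W_j},$$

and show that $A_k=o(S_k)$. By (2.3), $\operatorname{tr}\tilde B_j\le A_k$ for $j\le k$, and so

$$\det\tilde B_j\le S_k^n\qquad(j\le k).\tag{3.3}$$

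The difficulty comes from very long search directions, which are caused by very small eigenvalues $z_{j,i}$. By (2.4) such directions cannot occur many times in a row. Condition (3.2) prevents a small eigenvalue from being hidden behind a vanishing gradient component and used again later. The next proposition makes this precise.

**Proposition 3.2.** *Let (3.2) hold for all $k$, and let $0<\theta<1/2$. Then*

$$S_k\ge ck^2\qquad\text{and}\qquad\sum_{j<k}\frac{\|d_j\|}{W_j}\le CS_k^{1+\theta}.\tag{3.4}$$

*Proof.* Write $S=S_k$. By (2.2), (2.4), (3.3) and the arithmetic-geometric mean inequality,

$$(1-c_2)^k\frac{\det\tilde B_0}{S^n}\le\prod_{j<k}\lambda_j=\prod_{j<k}\Delta_j\prod_{j<k}\frac1{W_j}\le\Big(\frac{CS}{k^2}\Big)^k.$$

Hence $S^{1+n/k}\ge ck^2$. If $S\le k^2$, then $S^{n/k}\le k^{2n/k}\le C$. This proves the first inequality.

For the second, set

$$R=S^\theta,\qquad N=\lceil(3n+2)/\theta\rceil,\qquad K=M^N.$$

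The numbers $N$ and $K$ do not depend on $k$. It suffices to consider large $k$, so we may assume $R\ge\|d_0\|$ and $R\ge MD/(1-c_2)$. Call an index $j$ *long* if $\|d_j\|>R$. A long index has $\lambda_j<D/R$. By (2.4) it violates the first alternative in (3.2), so it satisfies the second.

*Step 1: one component, one iteration.* Fix $i$ and write

$$\gamma_j=\|\pi_ig_j\|,\qquad h_j=1/z_{j,i},\qquad\ell_j=\gamma_jh_j=\|\pi_id_j\|,\qquad q_j=q_{j,i}=\gamma_j\ell_j/W_j\le1.$$

The following statements hold.

(a) If $q_j\le1/2$, then $h_{j+1}\le h_j+2\ell_j^2/W_j$.

(b) If $q_j>1/2$, then $1/\gamma_j<2\ell_j/W_j$.

(c) If $q_j>1/2$ and $\gamma_{j+1}<\gamma_j/M$, then $h_{j+1}\le8K^2R^2/W_j$.

(d) If $\ell_j>R$, then $\gamma_{j+1}\ge\gamma_j/M$.

In case (a), formula (2.5) gives $h_{j+1}\le h_j(1+2q_j)$, and $q_jh_j=\ell_j^2/W_j$. Statement (b) follows from the definition of $q_j$, and (d) holds because $j$ is long. In case (c), condition (3.2) forces $\rho_j\le M\lambda_j^2W_j$, while $\|\pi_iy_j\|\ge\gamma_j/2$. By (2.5) and (b),

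$$h_{j+1}\le\frac{2\rho_j}{\|\pi_iy_j\|^2}\le\frac{8M\lambda_j^2W_j}{\gamma_j^2}\le\frac{32M(\lambda_j\ell_j)^2}{W_j}\le\frac{32MD^2}{W_j}\le\frac{8K^2R^2}{W_j}.$$

*Step 2: one component, several iterations.* Put $\hat h_j=\min\{h_j,R/\gamma_j\}$, so that $\hat h_j=h_j$ when $\ell_j\le R$. Suppose that $a<b\le a+N$, that $\ell_a\le R$, and that $\ell_j>R$ for $a<j<b$. With $X=\sum_{j=a}^{b-1}1/W_j$, we claim that

$$\hat h_b+\frac RN\sum_{j=a}^{b-1}\frac{\ell_j}{W_j}\le h_a+10K^2R^2X.\tag{3.5}$$

Call $j$ *quiet* if $\ell_j\le2KR$ and $h_{j+1}\le h_j+8K^2R^2/W_j$. Let $l$ be the first index in $[a,b)$ that is not quiet, or $l=b$ if there is none. Then

$$h_l\le h_a+8K^2R^2X,\qquad\frac RN\sum_{j=a}^{l-1}\frac{\ell_j}{W_j}\le2K^2R^2X.\tag{3.6}$$

This proves (3.5) if $l=b$.

Let $l<b$. Then $\gamma_{l+1}\ge\gamma_l/M>0$. For $l>a$ this is (d). For $l=a$ it follows from (a)–(c), because $l$ is not quiet. Using (d) again, we get $\gamma_j\ge\gamma_l/K$ for $l\le j\le b$. Since $\ell_j/W_j\le1/\gamma_j$,

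$$\hat h_b+\frac RN\sum_{j=l}^{b-1}\frac{\ell_j}{W_j}\le\frac{2KR}{\gamma_l}.$$

If $\ell_l>2KR$, the right-hand side is less than $h_l$. Otherwise $q_l>1/2$ by (a), and the right-hand side is at most $8K^2R^2/W_l$ by (b). In both cases (3.5) follows from (3.6).

*Step 3: summation.* Suppose that $b\le k$ and that $[0,b)$ does not contain $N$ consecutive long indices. Cut $[0,b)$ at the indices with $\ell_j\le R$, which include 0, and add the inequalities (3.5). This gives

$$\hat h_b+\frac RN\sum_{j<b}\frac{\ell_j}{W_j}\le h_0+10K^2R^2S.\tag{3.7}$$

Since $\theta<1/2$, for large $k$ the right-hand side is at most $S^2$ for every $i$.

We show that the supposition holds for $b=k$. If not, let $a+1,\dots,a+N$ be the first string of $N$ long indices in $[0,k)$. The index $a$ is not long, and (3.7) applies with $b=a$. Thus $z_{a,i}\ge S^{-2}$ for all $i$, and $\det\tilde B_a\ge S^{-2n}$. Also $\lambda_a=\Delta_a/W_a\le CS$. By (2.4) and (3.3),

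$$S^n\ge\det\tilde B_{a+N+1}\ge S^{-2n}\,\frac{1-c_2}{CS}\Big(\frac{(1-c_2)R}{D}\Big)^N\ge cS^{n+1}.$$

This is impossible for large $k$. Hence (3.7) holds with $b=k$. Summing over $i$, we obtain $\sum_{j<k}\|d_j\|/W_j\le CRS$. □

*Proof of Theorem 3.1.* Let $\theta=1/(2p-2)-\alpha$. By (2.2),

$$\frac{\|y_j\|}{\rho_j}\le\frac{L\|s_j\|}{(1-c_2)\Delta_j}=\frac{L}{1-c_2}\,\frac{\|d_j\|}{W_j}.$$

Hölder's inequality, (3.1) and (3.4) now give

$$\sum_{j<k}\frac{\|y_j\|^2}{\rho_j}\le\Big(\sum_{j<k}\frac{\|y_j\|}{\rho_j}\Big)^{\frac{p-2}{p-1}}\Big(\sum_{j<k}\frac{\|y_j\|^p}{\rho_j}\Big)^{\frac1{p-1}}\le CS_k^{(1+\theta)\frac{p-2}{p-1}}k^{\frac1{p-1}}.$$

Since $k\le CS_k^{1/2}$, it follows that $A_k\le CS_k^{1-\alpha}$. In particular $A_k\le S_k/2$ for large $k$. On the other hand, (2.3) shows that $\sum_{j<k}\|g_j\|^2/W_j\le A_k$. Therefore

$$\min_{j<k}\|g_j\|^2\le\frac{A_k}{S_k-A_k}\le CS_k^{-\alpha}\le Ck^{-2\alpha}.\tag{3.8}$$

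□

## 4 A line search enforcing the two conditions

Say that a trial step *passes the test of order* $\nu$ if its step length is in $\Lambda_k$, if (3.2) holds with $M=\nu$, and if

$$\min\{f(x_k)-f(x_{k+1}),\ y_k^Ts_k\}\ge(\|s_k\|/\nu)^\nu.\tag{4.1}$$

Inequalities with a large exponent were used in [6] to decide whether to accept a Newton direction. Here the direction is always accepted.

The line search keeps an integer $\nu\ge2$, whose initial value is arbitrary, from one iteration to the next. With $\sigma_k=W_k/\|d_k\|$, it proceeds as follows:

$$\left\{\begin{array}{l}
1.\ \text{Try any preferred step length; accept it if it passes the test of order }\nu.\\[2pt]
2.\ \text{Otherwise try }\|s_k\|=(\sigma_k/\nu)(1+1/\nu)^j,\ j=0,1,\dots,\text{ while this is at most }\nu;\\
\quad\ \text{accept the first step that passes the test.}\\[2pt]
3.\ \text{If none passes, replace }\nu\text{ by }\nu+1\text{ and return to 2.}
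\end{array}\right.\tag{4.2}$$

The preferred step may be the output of an ordinary Wolfe search. We shall prove that $\nu$ stays bounded for the following class of functions. Fix an orthonormal basis of $\mathbb R^n$ made of bases of the spaces $V_i$, and let $\partial_e$ denote the derivative in the direction $e$.

**Definition.** *A function $f\in C^\infty(\mathbb R^n)$ is regular on $\mathcal I_0$ if there are $m\ge2$ and $C$ such that, for all $x\in\mathcal I_0$, all unit vectors $e$, and every component $h$ of $\nabla f$ in the fixed basis,*

$$\sum_{j=2}^m|\partial_e^jf(x)|>0,\tag{4.3}$$

$$|\partial_e^mh(x)|\le C\sum_{j=0}^{m-1}|\partial_e^jh(x)|.\tag{4.4}$$

For $v\in C^m[0,1]$ write $|v|_\tau=\sum_{j<m}|v^{(j)}(\tau)|$.

**Proposition 4.1.** *Let $v_l\in C^m[0,1]$ satisfy $|v_l|_0=1$ and $|v_l^{(m)}(\tau)|\le C|v_l|_\tau$ for all $l,\tau$. Then a subsequence converges uniformly to a function with finitely many zeros.*

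*Proof.* Gronwall's inequality gives $e^{-1-C}\le|v_l|_\tau\le e^{1+C}$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^{m-1}$ to a function $v$ with $|v|_\tau>0$ for all $\tau$. At an accumulation point of zeros, Rolle's theorem would give $|v|_\tau=0$. □

Let $x\in\mathcal I_0$ and let $e$ be a unit vector with $\sigma=-\partial_ef(x)>0$. Put

$$\psi(t)=f(x+te)-f(x)+c_1\sigma t,$$

and let $T$ be the first positive zero of $\psi$. It exists because $\mathcal I_0$ is bounded. We have $\psi<0$ on $(0,T)$, so the segment $[x,x+Te]$ lies in $\mathcal I_0$. Since $0=\psi(T)\le-(1-c_1)\sigma T+LT^2/2$,

$$2(1-c_1)\sigma/L\le T\le D.\tag{4.5}$$

**Proposition 4.2.** *Let $f$ be regular on $\mathcal I_0$. There is $\kappa>0$, independent of $x$ and $e$, such that $[\kappa T,T]$ contains an interval of length $\kappa T$ on which*

$$-\psi(t)\ge\kappa T^m,\qquad\psi'(t)\ge\kappa T^{m-1},\qquad|h(x+te)|\ge\kappa|h(x)|\tag{4.6}$$

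*for every component $h$ of $\nabla f$.*

*Proof.* On $[0,1]$ consider $v(\tau)=T\psi'(\tau T)$ and $v_h(\tau)=h(x+\tau Te)$. By compactness, the sum in (4.3) has a positive lower bound and $\partial_e^{m+1}f$ is bounded. Together with (4.4) and $T\le D$, this shows that $v$ and the $v_h$ satisfy the differential inequality of Proposition 4.1, with a constant independent of $x$ and $e$. Moreover

$$|v|_0\ge cT^m,\qquad|v_h|_0\ge|h(x)|.\tag{4.7}$$

Suppose that the assertion fails for $\kappa=1/l$ at a pair $(x^{(l)},e^{(l)})$, for $l=1,2,\dots$. Passing to a subsequence, we may assume that each $h$ vanishes either at all the $x^{(l)}$ or at none. In the first case there is nothing to prove for $h$. By Proposition 4.1 we may also assume that $v/|v|_0$ and the remaining functions $v_h/|v_h|_0$ converge uniformly to functions $\bar v,\bar v_h$ with finitely many zeros.

Then $\psi(\tau T)/|v|_0$ converges uniformly to $\bar\psi(\tau)=\int_0^\tau\bar v$. This function is nonpositive, vanishes at 0 and 1, and is not identically zero. Hence there is an open subinterval of $(0,1)$ on which $\bar\psi<0$ and $\bar v>0$. Choose in it a closed interval of positive length containing no zero of any $\bar v_h$. By (4.7), for all large $l$ the inequalities (4.6) hold, with a fixed $\kappa>0$, whenever $t/T$ lies in that interval. This is a contradiction. □

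**Theorem 4.3.** *Let $f$ be regular on the bounded set $\mathcal I_0$. Then the line search (4.2) terminates at every iteration of (2.1), and $\nu$ is eventually constant. Conditions (3.1) and (3.2) hold for all $k$, with $p$ equal to the final value of $\nu$ and with a suitable $M$. Moreover $s_k\to0$.*

*Proof.* Apply Proposition 4.2 with $x=x_k$ and $e=d_k/\|d_k\|$, so that $\sigma=\sigma_k$. Let

$$\nu\ge\max\Big\{m,\ D,\ \frac1\kappa,\ \frac{L}{2\kappa(1-c_1)}\Big\}.$$

By (4.5), the interval in the proposition lies in $[\sigma/\nu,\nu]$. The ratio of its endpoints is at least $1+\kappa$, so it contains a point $t$ of the grid in (4.2).

At this point $\psi(t)<0$ and $\partial_ef(x+te)=\psi'(t)-c_1\sigma>-c_2\sigma$. These are the Wolfe conditions. Furthermore,

$$f(x)-f(x+te)\ge-\psi(t)\ge\kappa t^m,\qquad y^Ts\ge t\psi'(t)\ge\kappa t^m,$$

and $\kappa t^m\ge(t/\nu)^m\ge(t/\nu)^\nu$. The last inequality of (4.6) gives the second alternative in (3.2). So the step passes the test, and such a value of $\nu$ is never increased.

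Once $\nu$ is constant, (4.1) gives $\|y_k\|^\nu\le(L\nu)^\nu y_k^Ts_k$. The finitely many earlier steps are covered by enlarging $M$. Finally, $s_k\to0$ by (4.1), since $f(x_k)$ converges. □

## 5 Convergence for analytic and generic functions

We now verify regularity for two classes of functions. The use of the Noetherian property in the first proof is familiar from the theory of Bernstein classes [17].

**Theorem 5.1.** *Let $f$ be real analytic on $\mathbb R^n$, and let $\mathcal I_0$ be bounded. For any pd matrix $B_0$, apply (2.1) with the line search (4.2). Then a subsequence of $\{x_k\}$ converges to a stationary point $x_*$, and for some $\alpha>0$*

$$\min_{j<k}\|g_j\|=O(k^{-\alpha}),\qquad0\le f(x_k)-f(x_*)=O(k^{-\alpha}).$$

*Proof.* Let $x\in\mathcal I_0$ and $\|e\|=1$. If $\partial_e^jf(x)=0$ for all $j\ge2$, then $f$ is affine on the line $x+\mathbb Re$. A half-line would then lie in $\mathcal I_0$, which is impossible. By compactness, (4.3) holds for all large $m$.

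The functions $a_j(x,e)=\partial_e^jh(x)$ are analytic in $(x,e)$. The ring of analytic germs at a point is Noetherian. Hence every point has a neighbourhood on which, for some $m$,

$$a_m=\sum_{j<m}b_ja_j$$

with analytic $b_j$. Applying $\partial_e$ gives a relation of the same form for $m+1$. A finite covering of $\mathcal I_0\times\{\|e\|=1\}$ now yields (4.4) for all large $m$.

Thus $f$ is regular, and Theorems 4.3 and 3.1 give the bound on the gradients. Since $\mathcal I_0$ is compact, a subsequence converges to a stationary point $x_*$, and $f(x_k)$ decreases to $f(x_*)$.

By the Łojasiewicz inequality [12], each point $\xi$ has a neighbourhood on which $\|\nabla f(x)\|\ge c|f(x)-f(\xi)|^\vartheta$ for some $\vartheta\in(0,1)$. Covering the compact set of limit points of $\{x_k\}$, we obtain $\|g_j\|\ge c(f(x_j)-f(x_*))$ for all large $j$, and hence for all $j$ with a smaller $c$. Therefore $f(x_k)-f(x_*)\le C\min_{j<k}\|g_j\|$. □

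**Corollary 5.2.** *Let $f(x)=E(x)+\mu\|x\|^2$ with $\mu>0$, where $E$ is the squared error of an $MLP$ network on a finite training set. If the activations are real analytic on $\mathbb R$, then the conclusions of Theorem 5.1 hold for every starting point.*

Indeed, this $f$ is analytic and coercive. The logistic, hyperbolic tangent and softplus activations are included.

The next result concerns the whole sequence of iterates. It rests on the identity (2.6), which holds because all the matrices $\tilde B_k$ belong to the same commutative algebra.

**Proposition 5.3.** *Suppose that, for every sum $V$ of some of the spaces $V_i$ and every $x\in\mathcal I_0$, the set*

$$\{\xi\in x+V:\ f(\xi)=f(x),\ \nabla f(\xi)\perp V\}\tag{5.1}$$

*is finite. Then every sequence generated by (2.1) with $s_k\to0$ converges.*

*Proof.* Choose a limit point $\bar x$ for which the set $J=\{i:\pi_i\nabla f(\bar x)\ne0\}$ has the largest cardinality, and let $V=\bigoplus_{i\notin J}V_i$. Take a ball about $\bar x$, of radius $r_0$, on which $\|\pi_i\nabla f\|\ge\eta>0$ for $i\in J$. By the choice of $\bar x$, every limit point $\xi$ in this ball has $\nabla f(\xi)\perp V$.

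Suppose that $x_k$ does not tend to $\bar x$. After reducing $r_0$, infinitely many iterates lie outside the ball. Fix $r\in(0,r_0)$. Let $x_{k_l}\to\bar x$, and let $k_l'$ be the first index after $k_l$ with $\|x_{k_l'}-\bar x\|\ge r$. By (2.6) and (2.2),

$$\sum_{i\in J}\|\pi_i(x_{k_l'}-x_{k_l})\|\le\frac1\eta\sum_{j\ge k_l}\Delta_j\to0.$$

Since $s_k\to0$, any limit point $\xi$ of $\{x_{k_l'}\}$ lies in $\bar x+V$ at distance exactly $r$ from $\bar x$. It belongs to the set (5.1) with $x=\bar x$. As $r$ is arbitrary, that set is infinite, a contradiction. □

**Theorem 5.4.** *Fix $\mathcal L$ and $f_0\in C^\infty(\mathbb R^n)$. For Lebesgue almost every polynomial $P$ of degree at most $2n+1$, the function $f=f_0+P$ has the following property. For every $x_0$ with $\mathcal I_0$ bounded and every pd matrix $B_0$, the iterates of (2.1) with the line search (4.2) converge to a stationary point of $f$, and $\min_{j<k}\|g_j\|=O(k^{-\alpha})$ for some $\alpha>0$.*

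*Proof.* We use the standard transversality count. Suppose that $F(\omega,P)\in\mathbb R^a$ is smooth, that $\omega$ ranges over a manifold of dimension less than $a$, and that the derivative of $F$ in $P$ is everywhere surjective. Then $F^{-1}(0)$ is a manifold of smaller dimension than the space of polynomials. So, for almost every $P$, the equation $F(\omega,P)=0$ has no solution.

The pairs $\omega=(x,e)$ with $\|e\|=1$ form a manifold of dimension $2n-1$. By the choice of $P$ one can prescribe the $2n$ numbers $\partial_e^jf(x)$, $2\le j\le2n+1$. For a fixed component $h$ of $\nabla f$, one can likewise prescribe the $2n$ numbers $\partial_e^jh(x)$, $0\le j<2n$. Hence, for almost every $P$, none of these lists vanishes entirely at any $(x,e)$. By compactness, $f$ is then regular on every bounded level set, with $m=2n+1$.

Now let $V$ be as in (5.1), with dimension $b\ge1$. The $(n+1)$-tuples of distinct points $\xi_0,\dots,\xi_n$ in a common translate of $V$ form a manifold of dimension $n+nb$. The conditions

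$$f(\xi_j)=f(\xi_0)\quad(1\le j\le n),\qquad\nabla f(\xi_j)\perp V\quad(0\le j\le n)$$

are $n+(n+1)b$ equations. The values and gradients of $P$ at the $\xi_j$ can be prescribed independently, by using products of affine functions with $\prod_{l\ne j}\|x-\xi_l\|^2$. Thus, for almost every $P$, all the sets (5.1) have at most $n$ elements.

For such $P$, Theorem 4.3 and Proposition 5.3 show that $\{x_k\}$ converges. Theorem 3.1 gives the bound on the gradients, and so the limit is stationary. □

## 6 Two counterexamples

In this section $n=3$ and $\mathcal L$ is the algebra of diagonal matrices. A change of variables transfers both examples to any real orthogonal $U$.

The first example shows that (3.1) cannot be deleted from Theorem 3.1, and that Theorem 5.1 is false for unrestricted Wolfe steps. Its self-similar form is borrowed from the $BFGS$ examples in [5], [13].

**Proposition 6.1.** *Let $c_1\le0.01$ and*

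$$f(u,v,w)=(u^2-1)^2+(v^2-1)^2+w^2+w\Big(uv+\frac{u^2-v^2}2\Big).$$

*This polynomial is coercive. For suitable $x_0$ and $B_0$ there is a run of (2.1) that satisfies (3.2) and has $\|g_k\|\to1$.*

*Proof.* The last term is bounded in modulus by $(w^2+u^4+v^4)/2$, so $f$ is coercive. Both $f$ and the method are invariant under $(u,v,w)\mapsto(-v,u,-w)$.

At $(1,1,w)$, with $w>0$, the gradient is $(2w,0,1+2w)$. Let $\tilde B=\mathrm{diag}(a_1w,a_2w,a_3/w)$ and take $\lambda=a_1$. The next point is $(-1,1,-rw)$, where

$$r=a_1(1+2w)/a_3-1.$$

This point is the image of $(1,1,rw)$ under the symmetry. Put $\beta=1+(1+r)w$. Then $y=(-2w,2rw,-2\beta)$, $\Delta=w\hat\Delta$ and $\rho=w\hat\rho$, with

$$\hat\Delta=4+(1+r)(1+2w),\qquad\hat\rho=4+2(1+r)\beta.$$

After undoing the symmetry, (2.5) gives the map

$$w^+=rw,\qquad a_1^+=\frac1r\Big(a_2+\frac{4r^2}{\hat\rho}\Big),\qquad a_2^+=\frac1r\Big(a_1-\frac{4a_1}{\hat\Delta}+\frac4{\hat\rho}\Big),\qquad a_3^+=r\Big(\frac{4a_3}{\hat\Delta}+\frac{4\beta^2}{\hat\rho}\Big).$$

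At $w=0$ the fixed point equations yield

$$a_1=\frac{4(1+r^3)(5+r)}{\hat\rho\,(r^3+5r^2-r-1)},\qquad a_3=\frac{4r(5+r)}{\hat\rho\,(5-3r)}.$$

The relation $a_1/a_3=1+r$ then becomes $r^4+8r^3-9r^2+7r-5=0$, which has a root $r_*\in(0.8,0.9)$. We obtain a fixed point with positive $a_1,a_2,a_3$, near which the map is smooth.

By the stable manifold theorem [9, Sect. 5], there is a local manifold of points whose orbits converge to the fixed point. It is tangent to the spectral subspace of the Jacobian for the eigenvalues of modulus less than 1. The coordinate $w$ is a left eigenvector of the Jacobian with eigenvalue $r_*$, so it does not vanish on that subspace. Hence some orbit with $w>0$ converges to the fixed point.

Along this orbit $\|g_k\|\to1$, the ratio $\rho_k/s_k^T\tilde B_ks_k=\hat\rho/(a_1\hat\Delta)$ is bounded, and

$$\frac{f(x_k)-f(x_{k+1})}{\Delta_k}\to\frac{1-r_*}{5+r_*}>0.01,\qquad\frac{\rho_k}{\Delta_k}\to\frac{6+2r_*}{5+r_*}>1.$$

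A tail of the orbit is the required run. □

The second example shows that (3.2) cannot be deleted from Theorem 3.1 either.

**Proposition 6.2.** *For every integer $\mu\ge2$ and all Wolfe constants, there are a coercive $f\in C^\mu(\mathbb R^3)$ and a run of (2.1) that satisfies (3.1) for some $p$ and converges to a nonstationary point.*

*Proof.* We first construct the steps and the gradients, and then interpolate them.

Let $N=\mu+18$. The iterations come in cycles of seven. The $l$-th cycle has parameters $t=t_02^{-l/N}$ and $E=t^N$, with $t_0$ small. Primes refer to the next cycle, so $E'=E/2$. We write $a\asymp b$ if $a/b$ lies between positive constants independent of $t$. Within a cycle, subscripts denote coordinates. We write $\gamma_i$ for the components of the gradient and $\omega_i=\gamma_i^2/z_i$, so that $q_i=\omega_i/\sum_j\omega_j$.

The first coordinate decreases by $2t$ in each cycle and is normalized to tend to 0. We always take $\gamma_3$ equal to 1 plus the first coordinate, so that $y_3=s_1$. At the start of each cycle we require

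$$\gamma_1=Et,\qquad\gamma_2=Et^{-9},\qquad\frac{z_1}{Et^3},\ \frac{z_2}{Et^{-18}},\ Ez_3\in[1/2,2].\tag{6.1}$$

Thus $\omega_1\asymp E/t$ and $\omega_2\asymp\omega_3\asymp E$. All the updates below follow from (2.5).

*Step 1.* Choose $\lambda$ so that $s_1=-t$. Then $\lambda\asymp t^3$, $s_2\asymp-t^{12}$ and $\Delta=Et^2(1+O(t))$. Take $y_1=0$, and choose $y_2\asymp-Et^{-10}$ so that $\rho=Et^2$. Afterwards $z_1\asymp Et^4$ and $z_2\asymp Et^{-22}$, while $z_3$ becomes $z_3(1+O(t))+1/E$. Hence $\omega_1\asymp Et^{-2}$ and $\omega_2\asymp Et^2$.

*Step 2.* Again take $s_1=-t$. Then $\lambda\asymp t^4$, $s_2\asymp t^{16}$ and $\Delta\asymp Et^2$. Take $y_1=-\gamma_1$, and choose $y_2\asymp Et^{-17}$ so that $\rho=\gamma_1^2/(E't'^3)\asymp E/t$. Afterwards

$$\gamma_1=0,\qquad z_1=E't'^3(1+O(t)),\qquad\gamma_2\asymp Et^{-17},\qquad\omega_2\asymp E/t.$$

This is the step that violates (3.2).

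*Steps 3–6.* Now $s_1=0$. Take $s_2=-t$ and $y_1=0$, and multiply $\gamma_2$ by $c_2/2$. Then $\Delta\asymp Et^{-16}$ and $\rho=(1-c_2/2+O(t))\Delta$. The new value of $\omega_2$ satisfies

$$1/\omega_2^+\asymp E/\omega_2^2+t^{16}/E.$$

So $\omega_2/E$ has successively the orders $t^{-2},t^{-4},t^{-8},t^{-16}$, and finally $z_2\asymp Et^{-18}$.

*Step 7.* Let the new gradient have first components $E't'$ and $E't'^{-9}$, and choose $s_2=y_2/(E't'^{-18})\asymp-t$. Then $\rho=(1+O(t))\Delta\asymp Et^{-16}$. Afterwards $z_2=E't'^{-18}(1+O(t))$, and $z_1$ has increased by $O(Et^{18})$.

In Steps 2–7, $z_3$ changes by a factor $1+O(t)$. Hence $E'z_3'=(Ez_3+1)/2+O(t)$, where $z_3$ is the value at the start of the cycle. For small $t_0$, (6.1) therefore holds for the next cycle, and every step has $\rho\ge(1-c_2)\Delta$.

Each step has length $\asymp t$, so the iterates converge. We place the limit at the origin. Define $f_k=c_1\sum_{j\ge k}\Delta_j$, so that the first Wolfe condition holds. Both $f_k$ and, by (2.6), the third coordinate of $x_k$ are $O(Et^{-16})$. Thus $(f_k,g_k)$ differs by $O(t^{N-17})$ from the value and the gradient at $x_k$ of $F(u,v,w)=w(1+u)$.

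The sum of the first two coordinates decreases by an amount $\asymp t$ at each step. So there are disjoint balls of radius $\asymp t$ about the iterates. In each ball add to $F$ the required affine correction, multiplied by a smooth cutoff. These corrections have $C^\mu$ norm $O(t^{N-17-\mu})=O(t)$, so their sum is of class $C^\mu$. Finally, add a smooth function that vanishes near all the iterates and grows like $\|x\|^4$.

The resulting $f$ is coercive and produces the run just constructed, with $g_k\to(0,0,1)$. Since $\rho_k\ge ct^{N+2}$ and $\|y_k\|=O(t)$, condition (3.1) holds with $p=N+2$. □

## 7 Computational complexity

Each number $\|\pi_ig\|^2$ is the sum of the squared moduli of one or two entries of $U^*g$. Testing a trial step therefore takes one evaluation of $f$ and $\nabla f$, one transform and $O(n)$ further flops. If $U$ defines a fast transform, this is $O(n\log n)$ flops besides the evaluation, with $O(n)$ memory. When the preferred step is accepted, the transform is one that the method computes anyway [8, Theorem 6.1].

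For bounded $\nu$, the grid in (4.2) has $O(\log(2+\|d_k\|/W_k))$ points. Suppose that $\|g_j\|\ge\varepsilon$ for all $j\le k$, where $\varepsilon<1/2$. By (3.8) we have $S_{k+1}\le C\varepsilon^{-2/\alpha}$, and then (3.4) bounds $\|d_k\|/W_k$ by a constant times a power of $1/\varepsilon$. Hence, in Theorems 5.1 and 5.4, a gradient of norm less than $\varepsilon$ is reached after

$$O(\varepsilon^{-1/\alpha})\ \text{ iterations}\qquad\text{and}\qquad O\big(\varepsilon^{-1/\alpha}\log(1/\varepsilon)\big)\ \text{ grid evaluations}.$$

These bounds are polynomial in $1/\varepsilon$ for a fixed problem. They are not uniform in the dimension, because the constant $K$ in Proposition 3.2 is exponential in $n$.

Three questions remain open: whether (3.2) is needed for analytic $f$, whether the whole sequence converges for every analytic $f$ with a bounded level set, and whether a similar step-length rule exists for the secant $\mathcal LQN$ methods.

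## References

1. P.-A. Absil, R. Mahony, B. Andrews: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., **16**, 531–547 (2005)
2. A. Bortoletti, C. Di Fiore, S. Fanelli, P. Zellini: A new class of quasi-Newtonian methods for optimal learning in MLP-networks. IEEE Trans. Neural Networks, **14**, 263–273 (2003)
3. S. Cipolla, C. Di Fiore, P. Zellini: A variation of Broyden class methods using Householder adaptive transforms. Comput. Optim. Appl., **77**, 433–463 (2020). Numbering as in arXiv:1906.00034
4. Y.-H. Dai: Convergence properties of the BFGS algorithm. SIAM J. Optim., **13**, 693–701 (2002)
5. Y.-H. Dai: A perfect example for the BFGS method. Math. Program., **138**, 501–530 (2013)
6. T. De Luca, F. Facchinei, C. Kanzow: A semismooth equation approach to the solution of nonlinear complementarity problems. Math. Program., **75**, 407–439 (1996)
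7. R. Diao: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
8. C. Di Fiore, S. Fanelli, F. Lepore, P. Zellini: Matrix algebras in Quasi-Newton methods for unconstrained minimization. Numer. Math., **94**, 479–500 (2003)
9. M. W. Hirsch, C. C. Pugh, M. Shub: Invariant Manifolds. Lecture Notes in Mathematics 583. Berlin: Springer 1977
10. D.-H. Li, M. Fukushima: A modified BFGS method and its global convergence in nonconvex minimization. J. Comput. Appl. Math., **129**, 15–35 (2001)
11. D.-H. Li, M. Fukushima: On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. SIAM J. Optim., **11**, 1054–1064 (2001)
12. S. Łojasiewicz: Ensembles semi-analytiques. Bures-sur-Yvette: IHES 1965
13. W. F. Mascarenhas: The divergence of the BFGS and Gauss Newton methods. Math. Program., **147**, 253–276 (2014)
14. M. J. D. Powell: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. Nonlinear Programming, SIAM-AMS Proc., **9**, 53–72 (1976)
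15. M. J. D. Powell: On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables. Math. Program., **87**, 281–301 (2000)
16. D. Pu, W. Yu: On the convergence property of the DFP algorithm. Ann. Oper. Res., **24**, 175–184 (1990)
17. N. Roytwarf, Y. Yomdin: Bernstein classes. Ann. Inst. Fourier, **47**, 825–858 (1997)
18. G. Yuan, Z. Wei, X. Lu: Global convergence of BFGS and PRP methods under a modified weak Wolfe–Powell line search. Appl. Math. Model., **47**, 811–825 (2017)
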